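\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\uF}{\underline F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ci}{\frac1{2\pi i}\oint}
\newcommand{\prt}[1]{\medskip\noindent\underline{#1}\par\nopagebreak\smallskip}

\title{A note on the centering parameter of linear spectral statistics:\\ sharp expansions of all orders for arbitrary spikes}
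\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We expand to all orders the centering parameter in the central limit theorem for linear spectral statistics of a spiked sample covariance matrix. The remainder bound is explicit and non-asymptotic. The bulk spectrum is arbitrary, the number $M$ of spikes may be proportional to the sample size $n$, and the spikes may be critical or unbounded. For a bounded bulk and a test function of any H\"older order $\alpha>0$, we show that $\lceil\alpha/2\rceil$ correction terms leave an error $O(M(M/n)^{\alpha/2})$, and that this rate is attained. These results strengthen the first-order formula of Wang, Silverstein and Yao, which concerns analytic functions and a fixed number of spikes. As an application, we find the asymptotic power of tests based on linear spectral statistics against alternatives of any rank within a bounded Frobenius distance of the identity.
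\end{abstract}

\section{Introduction}

Let $X_n$ be a $p\times n$ matrix of i.i.d.\ variables with mean zero and unit variance, and let $\Sigma_p$ be a deterministic nonnegative definite $p\times p$ matrix. The columns of $\Sigma_p^{1/2}X_n$ form a sample with covariance $\Sigma_p$, and its sample covariance matrix is $S_n=n^{-1}\Sigma_p^{1/2}X_nX_n^*\Sigma_p^{1/2}$. Put $y_n=p/n$ and write $H_n$ for the spectral distribution (SD) of $\Sigma_p$. When $y_n\to y>0$ and $H_n\to H$, the SD of $S_n$ has a deterministic limit $F^{y,H}$ \citep{MP,S95}. For $H=\delta_1$ this limit is the Mar\v cenko--Pastur law $G^y$.

We study the following spiked model. A reference matrix $\Sigma_p^0$ has SD $H_n^0$ and eigenvalues $b_1,\dots,b_p\ge0$, listed in any order. The eigenvalues of $\Sigma_p$ are
\begin{equation}\label{model}
 a_1,\dots,a_M,\ b_{M+1},\dots,b_p ,
\end{equation}
where $1\le M\le p$ and the spikes $a_i\ge0$ need not be distinct. All these quantities may depend on $n$. The model of \citet{J01} has $\Sigma_p^0=I_p$, with $M$ and the $a_i$ fixed. There, a spike with $|a_i-1|>\sqrt y$ produces a sample eigenvalue away from the bulk, and a spike closer to one does not; see \citet{BBP}, \citet{BaikS} and, for a general bulk, \citet{BY12}.

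Spikes on both sides of this threshold affect the linear spectral statistic (LSS) $T_n(f)=\tr f(S_n)$, through the centering parameter $pF^{y_n,H_n}(f)$ of its central limit theorem (CLT). Here and below, $\mu(f)=\int f\,d\mu$. For Johnstone's model and analytic $f$, \citet{WSY} showed that this parameter equals $pG^{y_n}(f)$, plus one explicit term for each spike, plus an error $O(1/n)$. \citet{PMC} obtained the additive correction for several complex Gaussian ensembles. \citet{Dob} treated a general bulk by computing the weak derivative of the map $H\mapsto F^{y,H}$, and \citet{LHBS} allowed the spikes to diverge. The CLTs in these papers concern analytic $f$ and fixed $M$, and only use the first correction.

Related corrections occur in infinitesimal free probability \citep{Shl}. Higher-order terms have been computed there at the level of moments by \citet{Fev} and \citet{BZ}. For deformed Wigner matrices with $M\to\infty$ and $M=o(n)$, \citet{ABK} identify the first correction up to $o(M)$. A CLT needs the centering parameter up to $o(1)$. None of these works determines how many spikes the additive formula tolerates at that precision, or how its error depends on the smoothness of $f$.

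In this note we settle both questions. Let $R_r(f)$ be the error in $pF^{y_n,H_n}(f)$ after $r$ correction terms. Theorem~\ref{thm1} bounds $R_r(f)$ for every $r$ with explicit constants. Its simplest case says that, when $p<n$,
\begin{equation}\label{simple}
 |R_1(f)|\le \frac{2M^2}{n-p}\,\sup_{x>0}x^2|f''(x)| ,
\end{equation}
whatever the bulk and the spikes are. Theorem~\ref{thm2} gives the exact order $M(M/n)^{\alpha/2}$ of the worst error over functions of H\"older order $\alpha$, for every $\alpha>0$. Thus the additive formula is accurate to $o(1)$ for $M=o(n^{1/2})$ on $C^2$ functions and for $M=o(n^{1/3})$ on Lipschitz functions, and neither range can be enlarged. Both theorems are deterministic and involve no assumption on $X_n$. They are stated and proved in Section~\ref{main}. Section~\ref{appl} derives a power function against many weak spikes, and two technical proofs are left to the Appendix.

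\section{Expansion of the centering parameter in a general spiked model}\label{main}

We first recall the real case of the CLT of \citet[Theorem 1.1]{BS04}. Suppose that $X_n$ and $\Sigma_p$ are real, that the entries of $X_n$ have a fixed law with fourth moment $3$, and that $y_n\to y>0$ and $H_n\to H$. Suppose also that the eigenvalues of $\Sigma_p$ stay in a fixed interval $[t_-,t_+]$. If $f$ is analytic on an open interval containing $[t_-(1-\sqrt y)_+^2,\,t_+(1+\sqrt y)^2]$, then
\begin{equation}\label{clt}
 T_n(f)-pF^{y_n,H_n}(f)\Rightarrow N(\mathsf m(f),\mathsf v(f)),
\end{equation}
where the mean and variance depend only on $y$, $H$ and $f$. The same centering appears in the CLT of \citet{NY} for non-analytic functions.

From now on $n$ and $p$ are arbitrary. Let $\cJ=[t_-,t_+]\subset[0,\infty)$ be any nondegenerate interval containing all the $a_i$ and $b_i$, and put
\[
 \cI=\big[t_-(1-\sqrt{y_n})_+^2,\ t_+(1+\sqrt{y_n})^2\big],\qquad
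 \eta=\sum_{i=1}^M(\delta_{a_i}-\delta_{b_i}).
\]
We write $\|\cdot\|_{\cI}$ and $\|\cdot\|_{\cJ}$ for supremum norms on these intervals.

Consider a measure $\nu=y_nH$, where $H$ is a finitely supported probability measure on $\cJ$. The companion law $\uF=(1-y_n)\delta_0+y_nF^{y_n,H}$ is a probability measure on $[0,\infty)$. Let $m(z)=\int(x-z)^{-1}d\uF(x)$ and $\omega=-1/m$. The Mar\v cenko--Pastur equation \citep{S95} says that, for $z\in\CC^+$, $\omega(z)$ is the unique solution $w\in\CC^+$ of
\begin{equation}\label{MP}
 z=\psi(w):=w+\int\kappa_t(w)\,d\nu(t),\qquad
 \kappa_t(w)=\frac{tw}{w-t}=t+\frac{t^2}{w-t}.
\end{equation}
Since $\omega$ maps $\CC^+$ to itself and $\omega(z)\sim z$ at infinity, there is for each real $t$ a probability measure $\mu_t$ with
\begin{equation}\label{clark}
 \frac1{\omega(z)-t}=\int\frac{d\mu_t(x)}{z-x}.
\end{equation}
For a $C^1$ function $g$, define $Pg$ on $\cJ$ by
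\[
 (Pg)'(t)=\mu_t(g').
\]
This leaves an additive constant free, and that constant will play no role. The following facts are proved in Appendix~\ref{A1}.

\begin{lemma}\label{lemP}
\begin{enumerate}
\item The measures $F^{y_n,H}$ and $\mu_t$, $t\in\cJ$, are supported in $\cI$.
\item If $g$ is a polynomial, $Pg$ may be taken to be the polynomial part of $g\circ\psi$ at infinity.
\item If $j\ge1$ and $g\in C^j(\cI)$, then $Pg\in C^j(\cJ)$ and $\|(Pg)^{(j)}\|_{\cJ}\le\|g^{(j)}\|_{\cI}$.
\item For $a,b\in\cJ$ we have $Pg(a)-Pg(b)=\int_{\cI}g'\xi_{a,b}\,dx$, where
\[
 \xi_{a,b}(x)=\frac1\pi\lim_{v\downarrow0}\big\{\arg(\omega(x+iv)-a)-\arg(\omega(x+iv)-b)\big\}\in[-1,1].
\]
This function has bounded variation. Hence $Pg(a)-Pg(b)=-\int g\,d\xi_{a,b}$, and we use this formula to define $Pg$ for every $g\in C(\cI)$.
\end{enumerate}
\end{lemma}

These objects are classical. The $\mu_t$ are the spectral measures of a family of rank-one perturbations, and (iv) is the spectral averaging formula for Krein's shift function \citep[Chapter 11]{Simon}; see \citet{Noiry} for spectral measures in spiked models. Part (ii) identifies $P$ as a Faber operator, and (iii) is an elementary rank-one counterpart of the estimates of \citet{PSS}.

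Write $g[t_1,\dots,t_k]$ for a divided difference, with repeated nodes allowed. For a test function $f$ define
\begin{equation}\label{Bk}
 B_1(t)=Pf(t),\qquad
 B_k(t_1,\dots,t_k)=t_1\cdots t_k\,\big(t^{k-2}P(f^{(k-1)})(t)\big)[t_1,\dots,t_k],\quad k\ge2 .
\end{equation}
Taking $\nu=y_nH_n^0$ in these kernels, we set
\[
 A_k(f)=\frac1{k!}\int B_k\,d\eta^{\otimes k}.
\]
By Lemma~\ref{lemP}, $A_k$ is a continuous linear functional on $C^{2k-2}(\cI)$. The remainder $R_r(f)$ is defined by
\begin{equation}\label{expansion}
 pF^{y_n,H_n}(f)=pF^{y_n,H_n^0}(f)+\sum_{k=1}^r\frac{A_k(f)}{n^{k-1}}+R_r(f).
\end{equation}
The first term, $A_1(f)=\sum_i\{Pf(a_i)-Pf(b_i)\}$, is the additive correction known from \citet{WSY} and \citet{Dob}. The second describes the interaction of pairs of spikes, through the kernel $B_2(s,t)=st\int_0^1\mu_{s+u(t-s)}(f'')\,du$.

When $\Sigma_p^0=I_p$, all the terms are explicit. In that case $\psi(w)=\phi(w):=w+y_nw/(w-1)$, and with $\zeta=(t-1)/\sqrt{y_n}$,
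\begin{equation}\label{explicit}
 Pg(t)=\frac1\pi\int_0^\pi g(1+y_n+2\sqrt{y_n}\cos u)\,\frac{1-\zeta\cos u}{1-2\zeta\cos u+\zeta^2}\,du+
 \begin{cases}0,&|\zeta|<1,\\ \frac12g(\phi(t)),&|\zeta|=1,\\ g(\phi(t)),&|\zeta|>1.\end{cases}
\end{equation}
This is also verified in Appendix~\ref{A1}.

To state the first theorem, we introduce for $c>0$ the effective dimension and the effective number of spikes,
\[
 d_c=\max_{\Sigma\in\{\Sigma_p^0,\Sigma_p\}}\tr\{\Sigma(\Sigma+cI_p)^{-1}\}\le p,\qquad
 \Delta_c=\sum_{i=1}^M\Big(\frac{a_i}{a_i+c}+\frac{b_i}{b_i+c}\Big)\le2M,
\]
and for $c\ge0$ the seminorm
\[
 N_{r,c}(f)=\max_{r+1\le l\le2r}\ \sup_{x\in\cI}\frac{(x+c)^l|f^{(l)}(x)|}{l!}.
\]

\begin{theorem}\label{thm1}
Consider the model \eqref{model} with arbitrary $n$, $p$, $M$, $a_i$ and $b_i$, and let $r\ge1$.
\begin{enumerate}
\item For every $f\in C^{2r}(\cI)$ and every $c>0$ with $d_c<n$,
\begin{equation}\label{bound1}
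 |R_r(f)|\le12^{r-1}\,\frac{\Delta_c^{\,r+1}}{(n-d_c)^r}\,N_{r,c}(f).
\end{equation}
In particular, if $p<n$, then $|R_r(f)|\le12^{r-1}(2M)^{r+1}(n-p)^{-r}N_{r,0}(f)$.
\item If $\cJ\subset[0,K]$ and $f\in C^{3r+1}(\cI)$, then
\begin{equation}\label{bound2}
 |R_r(f)|\le \frac{C_{r,K}}{n^r}\Big(\sum_{i=1}^M|a_i-b_i|\Big)^{r+1}\max_{r+1\le l\le3r+1}\|f^{(l)}\|_{\cI}.
\end{equation}
\end{enumerate}
\end{theorem}

The condition $d_c<n$ holds for all large $c$, whatever the value of $y_n$. For $\Sigma_p^0=I_p$, fixed spikes and $r=1$, we obtain $F^{y_n,H_n}(f)=G^{y_n}(f)+A_1(f)/p+O(n^{-2})$. This is the expansion of \citet{WSY}, now for $C^2$ functions. Letting $c\to\infty$ in \eqref{bound1} gives
\[
 |R_1(f)|\le\frac1{2n}\Big(\sum_{i=1}^M(a_i+b_i)\Big)^2\|f''\|_{\cI}.
\]
Equality holds for $f(x)=x^2$ and $b_1=\dots=b_M=0$, because $pF^{y_n,H_n}(x^2)=\tr\Sigma_p^2+(\tr\Sigma_p)^2/n$. So the constant in \eqref{bound1} is optimal for $r=1$. Finally, suppose that $x^l|f^{(l)}(x)|\le CL^ll!$ on $\cI$ for all $l\ge2$, with $L\ge1$. Then $R_r(f)\to0$ geometrically in $r$ as soon as $24L^2M<n-p$, and \eqref{expansion} becomes an exact convergent series.

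\begin{proof}
Both sides of \eqref{bound1} and \eqref{bound2} are continuous in $f$ for the respective norms, so we may assume that $f$ is a polynomial. Throughout, $(U_1,\dots,U_k)$ is uniform on the simplex $\{u_j\ge0,\ \sum u_j=1\}$, with $k$ determined by the context. We shall use the Hermite--Genocchi formula and its special case known as Feynman's formula:
\begin{equation}\label{HG}
 g[x_1,\dots,x_k]=\frac{\E\, g^{(k-1)}(\sum_jU_jx_j)}{(k-1)!},\qquad
 \E\Big(\sum_{j=1}^kU_jz_j\Big)^{-k}=\prod_{j=1}^k\frac1{z_j}\quad(\Re z_j>0).
\end{equation}
All contours are large and positively oriented.

\prt{An exact formula for the remainder:}
For $0\le s\le1$ let $\nu_s=y_n\{(1-s)H_n^0+sH_n\}=\nu_0+s\eta/n$. The objects attached to $\nu_s$ carry the index $s$. As in \citet{WSY}, we remove the implicit equation by a change of variable in Cauchy's formula. If $f^{(-1)}$ is a primitive of $f$, the substitution $z=\psi_s(w)$ and an integration by parts give
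\[
 \uF_s(f)=\ci\frac{f(z)}{\omega_s(z)}\,dz=\ci f^{(-1)}(\psi_s(w))\frac{dw}{w^2}.
\]
Since $\psi_s=\psi_0+(s/n)\int\kappa_t\,d\eta(t)$ is affine in $s$,
\begin{equation}\label{deriv}
 \frac{d^k}{ds^k}\uF_s(f)=\frac1{n^k}\int B_{k,s}\,d\eta^{\otimes k},\qquad
 B_{k,s}(t_1,\dots,t_k)=\ci f^{(k-1)}(\psi_s(w))\prod_{j=1}^k\kappa_{t_j}(w)\frac{dw}{w^2}.
\end{equation}
These are the kernels \eqref{Bk} for $\nu=\nu_s$. Indeed,
\[
 w^{-2}\prod_j\kappa_{t_j}(w)=\frac{t_1\cdots t_k\,w^{k-2}}{\prod_j(w-t_j)}=O(w^{-2}),
\]
so $f^{(k-1)}\circ\psi_s$ may be replaced by its polynomial part $P_s(f^{(k-1)})$. The residue theorem then gives \eqref{Bk} for $k\ge2$. For $k=1$ it gives $P_sf(t)$ up to a constant, which is harmless since $\eta$ has total mass zero. As $n(\uF_1-\uF_0)=p(F^{y_n,H_n}-F^{y_n,H_n^0})$, Taylor's formula yields
\begin{equation}\label{taylor}
 R_r(f)=\frac1{n^r}\int_0^1\frac{(1-s)^r}{r!}\int B_{r+1,s}\,d\eta^{\otimes(r+1)}\,ds .
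\end{equation}

We now fix $s$, drop it from the notation, and put $\theta=\int t(t+c)^{-1}d\nu(t)\le d_c/n<1$. In view of \eqref{taylor}, the bound \eqref{bound1} follows from
\begin{equation}\label{kernel}
 \frac{|B_{r+1}(t_1,\dots,t_{r+1})|}{(r+1)!}\le\frac{12^{r-1}N_{r,c}(f)}{(1-\theta)^r}\prod_{j=1}^{r+1}\frac{t_j}{t_j+c},\qquad t_j\in\cJ .
\end{equation}

\prt{Reduction of \eqref{kernel} to equal arguments:}
The kernel vanishes if some $t_j=0$. Otherwise let $t_U=(\sum_jU_j/t_j)^{-1}$, a random harmonic mean which lies in $\cJ$. We have $1/\kappa_t(w)=1/t-1/w$, which has positive real part for large $|w|$, and $(t+c)/t=1+c/t$. Both expressions are affine in $1/t$. Hence \eqref{HG} gives
\[
 \prod_j\kappa_{t_j}(w)=\E\,\kappa_{t_U}(w)^{r+1},\qquad
 \prod_j\frac{t_j}{t_j+c}=\E\Big(\frac{t_U}{t_U+c}\Big)^{r+1}.
\]
By the first identity, $B_{r+1}(t_1,\dots,t_{r+1})=\E B_{r+1}(t_U,\dots,t_U)$. By the second, it is therefore enough to prove \eqref{kernel} when all the arguments equal some $t>0$.

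\prt{Case of equal arguments:}
Since $\kappa_t'(w)=-\kappa_t(w)^2/w^2$, we can integrate by parts in \eqref{deriv} and return to the variable $z$:
\begin{equation}\label{diag}
 B_{r+1}(t,\dots,t)=\frac1r\cdot\ci f^{(r+1)}(z)V(z)^r\,dz,\qquad
 V(z)=\kappa_t(\omega(z))=t+t^2\int\frac{d\mu_t(x)}{z-x}.
\end{equation}
Subtracting the value of $V$ at $-c$ gives
\begin{equation}\label{V}
 V(z)=V(-c)+\int\frac{(z+c)(x+c)}{z-x}\,d\sigma(x),\qquad d\sigma(x)=\frac{t^2\,d\mu_t(x)}{(x+c)^2}.
\end{equation}
To bound $V(-c)$ and the mass of $\sigma$, let $\rho=-\omega(-c)>0$. Equation \eqref{MP} at $z=-c$ reads $c=\rho\{1-\int u(u+\rho)^{-1}d\nu(u)\}$. It shows first that $\rho\ge c$, and then that $\rho\le c/(1-\theta)$. Moreover,
\[
 \frac1{\omega'(-c)}=\psi'(-\rho)=1-\int\frac{u^2}{(u+\rho)^2}\,d\nu(u)\ge1-\theta .
\]
Put $q=t/(t+c)$. Using the derivative of \eqref{clark} at $-c$ for the second formula, we find
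\begin{equation}\label{mass}
 0\le V(-c)=\frac{t\rho}{t+\rho}\le\frac{qc}{1-\theta},\qquad
 \sigma(\cI)=\frac{t^2\omega'(-c)}{(t+\rho)^2}\le\frac{q^2}{1-\theta}.
\end{equation}

Insert \eqref{V} into \eqref{diag} and expand the $r$-th power. The term $V(-c)^r$ integrates to zero. With $g_j(x)=(x+c)^jf^{(r+1)}(x)$, the other terms give
\[
 B_{r+1}(t,\dots,t)=\frac1r\sum_{j=1}^r\binom rjV(-c)^{r-j}\int g_j[x_1,\dots,x_j]\prod_{i=1}^j(x_i+c)\,d\sigma^{\otimes j}.
\]
Applying the two formulas in \eqref{HG} in turn, we see that the integrand is at most
\[
 \frac{\|(x+c)^jg_j^{(j-1)}\|_{\cI}}{(j-1)!}\ \E\Big(\sum_{i=1}^jU_i(x_i+c)\Big)^{-j}\prod_{i=1}^j(x_i+c)
 =\frac{\|(x+c)^jg_j^{(j-1)}\|_{\cI}}{(j-1)!}
\]
in absolute value. Since $c\le x+c$ on $\cI$, Leibniz's rule gives
\[
 c^{r-j}\|(x+c)^jg_j^{(j-1)}\|_{\cI}
 \le\sum_{i=0}^{j-1}\binom{j-1}i\frac{j!\,(r+1+i)!}{(i+1)!}\,N_{r,c}(f)
 \le2^{j-1}j!\,\frac{(2r)!}{r!}\,N_{r,c}(f).
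\]
We combine these bounds with \eqref{mass}, $q^{r+j}\le q^{r+1}$ and $r^{-1}\sum_j\binom rjj2^{j-1}=3^{r-1}$, and obtain
\[
 |B_{r+1}(t,\dots,t)|\le3^{r-1}\frac{(2r)!}{r!}\,\frac{q^{r+1}}{(1-\theta)^r}\,N_{r,c}(f).
\]
The Catalan number $(2r)!/\{r!(r+1)!\}$ is at most $4^{r-1}$. This proves \eqref{kernel} and \eqref{bound1}. The bound for $p<n$ follows by letting $c\downarrow0$.

\prt{Proof of (ii):}
Let $k=r+1$. By the definition of $\eta$,
\begin{equation}\label{mixed}
 \int B_k\,d\eta^{\otimes k}=\sum_{i_1,\dots,i_k}\int_{b_{i_1}}^{a_{i_1}}\!\!\cdots\int_{b_{i_k}}^{a_{i_k}}\partial_1\cdots\partial_kB_k\,dt_k\cdots dt_1 .
\end{equation}
By \eqref{Bk} and \eqref{HG}, the mixed derivative is bounded by $C_{r,K}\max_{1\le j\le2k-1}\|(P(f^{(k-1)}))^{(j)}\|_{\cJ}$. By Lemma~\ref{lemP}(iii), this is at most $C_{r,K}\max_{k\le l\le3k-2}\|f^{(l)}\|_{\cI}$ for every $s$. Now \eqref{bound2} follows from \eqref{taylor}.
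\end{proof}

We turn to functions of lower smoothness. Write $\alpha>0$ as $\alpha=l+\beta$, with $l\ge0$ an integer and $0<\beta\le1$. To accommodate unbounded spikes, we measure smoothness on a logarithmic scale. For $f\in C^l[0,\infty)$ put $h(u)=f(e^u-1)$, $u\ge0$, and
\[
 [f]_\alpha=\sum_{j=1}^l\|h^{(j)}\|_\infty+\sup_{u\ne u'}\frac{|h^{(l)}(u)-h^{(l)}(u')|}{|u-u'|^\beta}.
\]
This is finite for $\log(1+x)$ and for every compactly supported function of class $C^{l,\beta}$. If the spikes are bounded, only the values of $f$ on a fixed compact interval matter, and the condition is ordinary H\"older regularity.

\begin{theorem}\label{thm2}
Let $\alpha>0$, $r=\lceil\alpha/2\rceil$ and $K\ge1$.
\begin{enumerate}
\item Suppose that $\|\Sigma_p^0\|\le K$, $y_n\le K$ and $M\le n/4$. Then, for all spikes $a_1,\dots,a_M\in[0,\infty)$,
\begin{equation}\label{holder}
 |R_r(f)|\le C_{\alpha,K}\,[f]_\alpha\,M\Big(\frac Mn\Big)^{\alpha/2}.
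\end{equation}
\item This rate is attained by a fixed function in Johnstone's model. Let $\Sigma_p^0=I_p$, $y_n=y$ and $a_1=\dots=a_M=a>1+\sqrt y$, with $y$ and $a$ fixed. Let $\chi\ge0$ be smooth, compactly supported in $((1+\sqrt y)^2,\infty)$ and equal to one near $\phi(a)$. Then $f(x)=\chi(x)|x-\phi(a)|^\alpha$ satisfies $[f]_\alpha<\infty$, and as $M/n\to0$,
\[
 \frac{R_r(f)}{M(M/n)^{\alpha/2}}\longrightarrow\frac{\{a^2\phi'(a)\}^{\alpha/2}}{2\pi}\int_{-2}^2|x|^\alpha\sqrt{4-x^2}\,dx>0 .
\]
\end{enumerate}
\end{theorem}

Consequently, among sequences $M=o(n)$, the expansion is accurate to $o(1)$ for all the models in (i) and all $f$ with $[f]_\alpha<\infty$ if and only if
\[
 M=o\big(n^{\alpha/(\alpha+2)}\big).
\]
For fixed $M$, the error $O(n^{-2})$ found by \citet{WSY} for $F^{y_n,H_n}(f)$ holds at H\"older order $2$ and fails at every lower order.

\begin{proof}
Put $\eps=M/n$. In proving (i) we assume $[f]_\alpha\le1$, and $C$ denotes constants depending only on $\alpha$ and $K$. With $c=4K^2$ we have $d_c\le M+pK/c\le n/2$. Also, $(1+x)^jf^{(j)}(x)$ is a fixed linear combination of $h',\dots,h^{(j)}$ evaluated at $\log(1+x)$. Hence \eqref{bound1} and \eqref{kernel} give, for any sufficiently smooth $f$ and its associated function $h$,
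\begin{equation}\label{two}
 |R_k(f)|\le C_kM\eps^k\max_{1\le j\le2k}\|h^{(j)}\|_\infty,\qquad
 \frac{|A_{k+1}(f)|}{n^k}\le C_kM\eps^k\max_{1\le j\le2k}\|h^{(j)}\|_\infty\qquad(k\ge1).
\end{equation}

Choose $\varphi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,l$. For $0<\delta\le1$ let $h_\delta(u)=\int h(u+\delta v)\varphi(v)\,dv$ and $f_\delta(x)=h_\delta(\log(1+x))$. Taylor's formula and differentiation of the kernel give the usual estimates
\begin{equation}\label{smooth}
 \|(h-h_\delta)^{(j)}\|_\infty\le C\delta^{\alpha-j}\quad(0\le j\le l),\qquad
 \|h_\delta^{(j)}\|_\infty\le C\max(1,\delta^{\alpha-j})\quad(1\le j\le2r).
\end{equation}

\prt{Case of $\alpha>2$:}
Here $r\ge2$ and $2r-2\le l<\alpha\le2r$. We have
\[
 R_r(f)=R_r(f_\delta)+R_{r-1}(f-f_\delta)-n^{-(r-1)}A_r(f-f_\delta).
\]
By \eqref{two} and \eqref{smooth}, this is bounded by $CM(\eps^r\delta^{\alpha-2r}+\eps^{r-1}\delta^{\alpha-2r+2})$. The choice $\delta=\sqrt\eps$ gives \eqref{holder}.

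\prt{Case of $0<\alpha\le2$:}
Now $r=1$, and Theorem~\ref{thm1} is too weak at scales below $\sqrt\eps$. We use the following estimate, proved in Appendix~\ref{A2}. If $0<\delta\le\sqrt\eps$ and $g\in C^2[0,\infty)$ satisfies $\|g^{(i)}\|_\infty\le\delta^{-i}$ for $i=0,1,2$, then
\begin{equation}\label{key}
 |R_1(g)|\le CM\log(2\eps/\delta^2).
\end{equation}
Let $\delta_j=2^{-j}\sqrt\eps$ and $g_j=f_{\delta_{j+1}}-f_{\delta_j}$. By \eqref{smooth}, $\|g_j^{(i)}\|_\infty\le C\delta_j^{\alpha-i}$ for $i=0,1,2$, and $f=f_{\delta_0}+\sum_{j\ge0}g_j$ with uniform convergence. The functional $R_1$ is a finite signed measure by Lemma~\ref{lemP}(iv). Therefore \eqref{two} and \eqref{key} give
\[
 |R_1(f)|\le CM\eps\,\delta_0^{\alpha-2}+CM\sum_{j\ge0}(1+j)\delta_j^\alpha\le CM\eps^{\alpha/2}.
\]

\prt{Proof of (ii):}
Let $x_a=\phi(a)$ and $\varsigma^2=a^2\phi'(a)>0$. If $g$ is supported in the support of $\chi$, then $G^y(g)=0$. By \eqref{explicit}, $Pg$ vanishes near $1$ and equals $g\circ\phi$ near $a$. It follows from \eqref{Bk} that $A_k(g)$ is a linear combination of the numbers $g^{(i)}(x_a)$, $i\le2k-2$. The derivative of order $2k-2$ comes only from $B_k(a,\dots,a)$, and its coefficient in $A_k(g)$ is $M^k\varsigma^{2k-2}/\{k!(k-1)!\}$.

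Apply this and \eqref{two} to the smooth functions $e_j(x)=\chi(x)(x-x_a)^j$. For every $k\ge0$ we get
\[
 \frac pMF^{y,H_n}(e_{2k})=\frac{(2k)!}{k!(k+1)!}(\varsigma^2\eps)^k+O(\eps^{k+1}),\qquad
 \frac pMF^{y,H_n}(e_{2k+1})=O(\eps^{k+1}).
\]
Consider the image of the positive measure $(p/M)\chi\,dF^{y,H_n}$ under $x\mapsto(x-x_a)/(\varsigma\sqrt\eps)$. All its moments converge to those of the semicircle law on $[-2,2]$. It therefore converges weakly to that law, and its absolute moment of order $\alpha$ converges too. Finally, $f^{(i)}(x_a)=0$ for $i\le2r-2<\alpha$. Hence $A_1(f)=\dots=A_r(f)=0$ and $R_r(f)=pF^{y,H_n}(f)$, which gives the stated limit.
\end{proof}

\section{An application to testing against many weak spikes}\label{appl}

Assume the conditions of \eqref{clt}, with a fixed interval $\cJ=[t_-,t_+]$ containing $1$, and let $f$ be real-valued. To test $\Sigma_p=I_p$ at level $\alpha_0$, one rejects when
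\[
 T_n(f)-pG^{y_n}(f)>\mathsf m(f)+\Phi^{-1}(1-\alpha_0)\sqrt{\mathsf v(f)}.
\]
Here $\Phi$ is the standard normal distribution function, the two parameters are those for $H=\delta_1$, and we assume $\mathsf v(f)>0$. The power of such tests against a fixed number of spikes was studied by \citet{OMH}, \citet{WSY} and \citet{Dob}. We consider the larger class of alternatives
\begin{equation}\label{alt}
 \text{the eigenvalues $a_1,\dots,a_p$ of $\Sigma_p$ lie in $\cJ$},\qquad\tr(\Sigma_p-I_p)^2\le K,
\end{equation}
which places no restriction on the rank of $\Sigma_p-I_p$. With $P$ given by \eqref{explicit}, define
\[
 \gamma_j=\frac1{\pi y_n^{j/2}}\int_0^\pi f'(1+y_n+2\sqrt{y_n}\cos u)\cos(ju)\,du
\]
and
\begin{equation}\label{Dn}
 D_n(f)=\sum_{i=1}^p\{Pf(a_i)-Pf(1)\}+(\gamma_1+2\gamma_2+\gamma_3)\frac{(\tr\Sigma_p-p)^2}{2n}.
\end{equation}

\begin{cor}
Uniformly over the alternatives \eqref{alt}, $pF^{y_n,H_n}(f)=pG^{y_n}(f)+D_n(f)+O(n^{-1/2})$, and the power of the test is
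\[
 1-\Phi\Big(\Phi^{-1}(1-\alpha_0)-\frac{D_n(f)}{\sqrt{\mathsf v(f)}}\Big)+o(1).
\]
\end{cor}

\begin{proof}
Take $M=p$ and $b_i=1$. Since $\sum_i|a_i-1|\le\sqrt{Kp}$, the bound \eqref{bound2} gives $R_2(f)=O(n^{-1/2})$. Let $g=P(f')$, so that $B_2(s,t)=st\,g[s,t]$. By Lemma~\ref{lemP}(iii), $\partial_1\partial_2B_2$ is Lipschitz on $\cJ^2$, uniformly for large $n$. So \eqref{mixed} gives
\[
 \frac{A_2(f)}n=\partial_1\partial_2B_2(1,1)\frac{(\tr\Sigma_p-p)^2}{2n}+O\Big(\frac1n\sum_i|a_i-1|\sum_j(a_j-1)^2\Big),
\]
and the last term is $O(n^{-1/2})$. For $|\zeta|<1$ the kernel in \eqref{explicit} equals $\sum_{j\ge0}\zeta^j\cos(ju)$. Thus $g(t)=\sum_j\gamma_j(t-1)^j$ near $1$, and
\[
 \partial_1\partial_2B_2(1,1)=g'(1)+g''(1)+\tfrac16g'''(1)=\gamma_1+2\gamma_2+\gamma_3 .
\]
This proves the first claim. Along any sequence of alternatives \eqref{alt} we have $H_n\to\delta_1$, so \eqref{clt} holds with the null parameters. The limit law is continuous, so the distribution functions converge uniformly. This gives the power formula along every sequence, and hence uniformly.
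\end{proof}

The corrected likelihood ratio test of \citet{BJYZ} uses $f(x)=x-\log x-1$, with $y<1$ and $t_->0$. Here $\omega(0)=0$, so \eqref{clark} gives $\mu_t(f')=1-1/t$. Also $\gamma_j=(-1)^{j+1}/(1-y_n)$ for $j\ge1$. The second term in \eqref{Dn} then vanishes, and $D_n(f)=\sum_i(a_i-1-\log a_i)$. This is the shift found by \citet{WSY} for a fixed number of spikes.

For other statistics the second term cannot be omitted. Take $y_n=y$, $f(x)=(x-1-y)^2$ and $\Sigma_p=(1+\vartheta/\sqrt p)I_p$. The additive part of \eqref{Dn} equals $\vartheta^2$, whereas $D_n(f)=(1+y)\vartheta^2$.

\appendix
\section{Additional proofs for Section~\ref{main}}

\subsection{Proof of Lemma~\ref{lemP} and of \eqref{explicit}}\label{A1}

We write $y$ for $y_n$.

(i) The argument follows \citet{SC}. If $w>t_+(1+\sqrt y)$, then $0\le t/(w-t)<y^{-1/2}$ for $t\in\cJ$. Hence $\psi'(w)=1-\int t^2(w-t)^{-2}d\nu>0$ and $\psi(w)\le w(1+\sqrt y)$. So $\psi$ maps this half-line increasingly onto a half-line containing all points to the right of $\cI$.

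Suppose next that $y<1$ and $t_->0$. If $w<t_-(1-\sqrt y)$, then $0<t/(t-w)<y^{-1/2}$ for $t\in\cJ$. Hence $\psi'(w)>0$, and $\psi(w)\ge w(1-\sqrt y)$ when $w>0$. The image of this half-line therefore contains all points to the left of $\cI$.

By uniqueness in \eqref{MP}, $\omega$ continues analytically across these images as the inverse of $\psi$. When $y\ge1$ or $t_-=0$, the interval $\cI$ starts at $0$, and $\omega=-1/m$ is analytic and negative on $(-\infty,0)$. In all cases, $\omega$ is analytic on $\R\setminus\cI$ with values in $\R\setminus\cJ$. This proves the claim for $\mu_t$. The only possible singularity of $m=-1/\omega$ outside $\cI$ is a pole at $0$, when $y<1$ and $t_->0$. It gives $\uF$ an atom of mass $\psi'(0)=1-y$, which is absent from $F^{y,H}$.

(ii) and (iii) Let $g$ be a polynomial. The polynomial part of $g\circ\psi$ is
\begin{equation}\label{faber}
 \widetilde g(t)=\ci\frac{g(\psi(w))}{w-t}\,dw .
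\end{equation}
Differentiate $j\ge1$ times, integrate by parts once and substitute $w=\omega(z)$. By \eqref{clark},
\[
 \widetilde g^{(j)}(t)=\frac{(j-1)!}{2\pi i}\oint\frac{g'(z)\,dz}{(\omega(z)-t)^j}
 =(j-1)!\int g'[x_1,\dots,x_j]\,d\mu_t^{\otimes j}.
\]
For $j=1$ this is (ii). By (i) and \eqref{HG}, the right side is bounded by $\|g^{(j)}\|_{\cI}$ for $t\in\cJ$. Part (iii) follows because polynomials are dense in $C^j(\cI)$.

(iv) Let $b<a$. By \eqref{clark}, the measure $\int_b^a\mu_t\,dt$ has Stieltjes transform $\log(\omega-a)-\log(\omega-b)$. Its imaginary part is bounded by $\pi$, so the measure has density $\xi_{a,b}$. This density vanishes outside $\cI$.

Since $\psi$ is rational, $\omega$ is algebraic. Outside a finite subset of $\R$ it thus continues analytically across the real axis and avoids $a$ and $b$. At an exceptional point $x_0$, its Puiseux expansion shows that, for $t\in\{a,b\}$, the function $\omega'(x)/(\omega(x)-t)$ is a real multiple of $(x-x_0)^{-1}$ plus a locally integrable function. Taking imaginary parts, we see that $\xi_{a,b}$ has an integrable derivative outside a finite set. It is therefore of bounded variation. \qed

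\medskip
To obtain \eqref{explicit} for a polynomial $g$, shrink the contour in \eqref{faber} to the circle $w=1+\sqrt y\,e^{iu}$, on which $\phi(w)=1+y+2\sqrt y\cos u$. The pole at $t$ contributes $g(\phi(t))$ if $|\zeta|>1$. If $|\zeta|=1$ it contributes half of this, and the integral is a principal value. Combining the points $u$ and $-u$ gives the stated kernel. The formula extends to $C(\cI)$ by uniform approximation.

\subsection{Proof of \eqref{key}}\label{A2}

We need bounds on $m$ that do not depend on the edges or gaps of the spectrum. The main one concerns the length of the image of a horizontal line. That image is a graph, as in \citet{Biane}, and it bounds a hyperbolically convex region. For related convexity statements see \citet{Sol}, and for the boundary length of such regions see \citet{BF}. We give a direct proof of what is needed here.

\begin{lemma}\label{length}
Let $\nu$ be as in Section~\ref{main} and $z=x+iv\in\CC^+$. Then $|m'(z)|\le\Im m(z)/v$ and $|m''(z)|\le3|m'(z)|/v$. Moreover, for all $\tau\in\R$ and $\rho>0$,
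\begin{equation}\label{len}
 \int_{\{x:\,|m(x+iv)-\tau|\le\rho\}}|m'(x+iv)|\,dx\le72\rho .
\end{equation}
\end{lemma}

\begin{proof}
The imaginary part of \eqref{MP} reads
\begin{equation}\label{im}
 \int\frac{t^2\,d\nu(t)}{|\omega-t|^2}+\frac v{\Im\omega}=1 .
\end{equation}
Hence $|1/\omega'-1|=|\psi'(\omega)-1|<1$, that is, $\Re\omega'>1/2$. The Schwarz--Pick inequality, applied to $m$, $\omega$ and $i\omega'$, gives $|m'|\le\Im m/v$, $|\omega'|\le|\omega|/v$ and $|\omega''|\le|\omega'|/v$. Since $m''/m'=\omega''/\omega'-2\omega'/\omega$, the two pointwise bounds follow.

Fix $v$. As $\Re\omega'>1/2$, the curve $\Gamma=\omega(\R+iv)$ is the graph $\{u+i\gamma(u):u\in\R\}$ of a smooth positive function, traversed once. On the convex set $\{(u,q):q>u^2\}$, the function
\[
 \Theta(u,q)=\int\frac{t^2\,d\nu(t)}{q-2ut+t^2}+\frac v{\sqrt{q-u^2}}
\]
is convex, and it is strictly decreasing in $q$. By \eqref{im}, the set $\{\Theta\le1\}$ is the epigraph of $u^2+\gamma(u)^2$, so this function is convex. At a critical point $u_0$ of $\gamma$, the tangent line inequality gives $\gamma(u_0)^2\le\gamma(u)^2+(u-u_0)^2$ for all $u$. Consequently, any two critical points satisfy
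\begin{equation}\label{crit}
 |\gamma(u_0)-\gamma(u_1)|\le|u_0-u_1| .
\end{equation}

Take an open interval of length $2\rho$, and consider the components of $\{\gamma'\ne0\}$ in it. On each of them $\gamma$ is monotone. By \eqref{crit}, the components with two critical endpoints contribute at most $2\rho$ in total to $\int|\gamma'|$. There are at most two other components, and each contributes at most $\rho$ to $\int_{\{\gamma\le\rho\}}|\gamma'|$. It follows that the part of $\Gamma$ in any disc of radius $\rho$ with real centre has length at most $6\rho$.

It remains to pass from $w=\omega$ to $m=-1/w$, for which $|m'|\,dx=|w|^{-2}|dw|$. Suppose that $|m-\tau|\le\rho$. If $\rho\le|\tau|/2$, then $|w+1/\tau|\le2\rho/\tau^2$ and $|w|^{-2}\le9\tau^2/4$, so the integral in \eqref{len} is at most $27\rho$. If $\rho>|\tau|/2$, then $|w|\ge\rho':=1/(3\rho)$. Summing over dyadic annuli bounds the integral by $\sum_{j\ge0}6\cdot2^{j+1}\rho'/(2^j\rho')^2=72\rho$.
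\end{proof}

We now prove \eqref{key}, with constants depending only on $K$. Let $L=K(1+\sqrt K)^2$. By Lemma~\ref{lemP}(i), applied to $\nu_0$ and the interval $[0,K]$, the law $\uF_0$ is supported in $[0,L]$. Formula \eqref{deriv} with $k=1$ and polynomial approximation give, for every $C^1$ function $f$,
\begin{equation}\label{first}
 n\{\uF_s(f)-\uF_0(f)\}=\int_0^s\!\int P_uf\,d\eta\,du .
\end{equation}
By Lemma~\ref{lemP}(iv), the right side is at most $M\int|f'|$ in absolute value. Approximating the indicator of $(L,\infty)$ by increasing functions, we obtain
\begin{equation}\label{rank}
 \uF_s((L,\infty))\le\eps\le1/4,\qquad0\le s\le1 .
\end{equation}
Using a fixed smooth cutoff, write $g=g_{\rm near}+g_{\rm far}$, where $g_{\rm near}$ vanishes on $[L+2,\infty)$ and $g_{\rm far}$ vanishes on $[0,L+1]$.

\prt{The far part:}
We have $\uF_0(g_{\rm far})=0$, and $n|\uF_1(g_{\rm far})|\le M$ by \eqref{rank}. On $(L,\infty)$ the function $\omega_0$ is real and increasing, so each $\xi_{a_i,b_i}$ has variation at most $2$ there. Thus $|A_1(g_{\rm far})|\le2M$ and $|R_1(g_{\rm far})|\le3M$.

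\prt{The near part:}
For $z=x+iv\in\CC^+$ and $t>0$, put $\tau=-1/t$ and
\[
 \Lambda_s(z,t)=\frac{tm_s'(z)}{1+tm_s(z)}=\frac{m_s'(z)}{m_s(z)-\tau},
\]
and let $\Lambda_s(z,0)=0$. For the function $k_z=(\,\cdot-z)^{-1}$, \eqref{clark} gives $(P_sk_z)'(t)=-m_s'/(1+tm_s)^2$. Hence $P_sk_z=-\Lambda_s(z,\cdot)$ up to a constant, and \eqref{first} yields
\begin{equation}\label{flow}
 \partial_sm_s(z)=-\frac1n\int\Lambda_s(z,t)\,d\eta(t),\qquad
 R_1(k_z)=-\int_0^1\!\int\{\Lambda_s(z,t)-\Lambda_0(z,t)\}\,d\eta(t)\,ds .
\end{equation}
We claim that, for $0<v\le\sqrt\eps$, $0\le s\le1$ and $t>0$,
\begin{equation}\label{claim}
 \int_{-1}^{L+2}|\Lambda_s(x+iv,t)-\Lambda_0(x+iv,t)|\,dx\le C\log(2\eps/v^2).
\end{equation}

All integrals in $x$ below are restricted to $[-1,L+2]$. Put $\lambda=2\eps/v$ and $Q=\log(\lambda/v)\ge\log2$. By Lemma~\ref{length} we have $|\Lambda_u|\le1/v$, so \eqref{flow} gives
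\begin{equation}\label{move}
 |m_u(z)-m_0(z)|\le\lambda,\qquad0\le u\le1 .
\end{equation}
By \eqref{rank}, $\Im m_u(x+iv)\ge v/C$ on the range of integration. For any real $\tau'$, we decompose dyadically according to the size of $|m_u-\tau'|\ge v/C$ and apply \eqref{len}. This gives
\begin{equation}\label{dyadic}
 \int_{\{|m_u-\tau'|\le3\lambda\}}\frac{|m_u'|}{|m_u-\tau'|}\,dx\le CQ,\qquad
 \int_{\{|m_u-\tau'|\ge\lambda\}}\frac{|m_u'|}{|m_u-\tau'|^2}\,dx\le\frac C\lambda .
\end{equation}

Let $E=\{x:|m_0(x+iv)-\tau|\le2\lambda\}$. On $E$ we have $|m_s-\tau|\le3\lambda$ by \eqref{move}. The first bound in \eqref{dyadic} then shows that $\int_E(|\Lambda_s|+|\Lambda_0|)\,dx\le CQ$.

Outside $E$ we have $|m_u-\tau|\ge\lambda$ for every $u$, and we differentiate in $u$. Writing $\tau'=-1/t'$, we get from \eqref{flow}
\[
 \partial_u\Lambda_u(z,t)=\partial_z\frac{\partial_um_u}{m_u-\tau}
 =-\frac1n\int_{t'>0}\partial_z\frac{m_u'}{(m_u-\tau)(m_u-\tau')}\,d\eta(t').
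\]
By the pointwise bounds of Lemma~\ref{length}, the integrand is at most $5v^{-1}|m_u'|/(|m_u-\tau||m_u-\tau'|)$ in absolute value. Moreover,
\[
 \int_{E^c}\frac{|m_u'|\,dx}{|m_u-\tau||m_u-\tau'|}\le\frac{CQ}\lambda .
\]
Indeed, where $|m_u-\tau'|\le\lambda$ we use $|m_u-\tau|\ge\lambda$ and the first bound in \eqref{dyadic}. Elsewhere we use the Cauchy--Schwarz inequality and the second bound. Since $\eta$ has total variation at most $2M$,
\[
 \int_{E^c}|\partial_u\Lambda_u|\,dx\le\frac{10\eps}v\cdot\frac{CQ}\lambda=5CQ .
\]
Integrating over $u\in[0,s]$ completes the proof of \eqref{claim}.

Finally, extend $g_{\rm near}$ to $x<0$ by $6g_{\rm near}(-x)-8g_{\rm near}(-2x)+3g_{\rm near}(-3x)$, and cut it off smoothly. This gives a function $G\in C^2(\R)$, supported in $[-1,L+2]$, with $\|G^{(i)}\|_\infty\le C\delta^{-i}$ for $i\le2$. Let $\chi_0$ be smooth, supported in $[-1,1]$ and equal to one near $0$, and put
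\[
 \widetilde G(x+iv)=\{G(x)+ivG'(x)\}\chi_0(v/\delta).
\]
Then $|\bar\partial\widetilde G|\le C/\delta$, and the Cauchy--Pompeiu (Helffer--Sj\"ostrand) formula reads $G=\pi^{-1}\iint\bar\partial\widetilde G(z)\,k_z\,dx\,dv$. We integrate it against the real signed measure $R_1$, and use \eqref{flow} and \eqref{claim}:
\[
 |R_1(g_{\rm near})|\le\frac C\delta\int_0^\delta\!\int_{-1}^{L+2}|R_1(k_{x+iv})|\,dx\,dv
 \le\frac{CM}\delta\int_0^\delta\log\frac{2\eps}{v^2}\,dv\le CM\log\frac{2\eps}{\delta^2}.
\]
Together with the bound on the far part, this proves \eqref{key}. \qed

\end{document}
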